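# On linear classification procedures among many categories with known mean vectors and a common covariance matrix

Claude

*Autonomous unpublished manuscript*

## Summary

An observation in $\mathbb R^p$ is to be classified into one of $k$ categories, of which only the mean vectors and a common nonsingular covariance matrix are known. A procedure is judged by its largest error probability over all categories and all distributions with these moments. It is called linear if it selects the largest of $k$ affine scores. For two categories, the best linear procedure is known to be within a factor 2 of the best of all procedures.

We prove that for $k=p^h$, $h\ge1$, the worst value of this factor lies between constant multiples of $p^{1-16/h}/\log^2p$ and $\min\{p^{1-1/(22h)}\log^3k,\ p/\log p\}$. Fisher's rule loses a factor of exact order $p/\log p$. Thus, when $k$ is polynomial in $p$, a suitable linear procedure improves on Fisher's worst-case factor by a power of $p$. When $\log k\ge\log^2p$, no linear procedure improves on it by more than a factor of order $\log p$.

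## 1. Introduction

Let $k\ge2$ categories have distinct mean vectors $\mu_1,\dots,\mu_k\in\mathbb R^p$ and a common positive definite covariance matrix $\Sigma$. We call these data a *configuration*. A procedure $\phi=(\phi_1,\dots,\phi_k)$ assigns the observation $x$ to category $i$ with probability $\phi_i(x)$. Its risk is

$$r(\phi)=\max_i\ \sup_{F_i}\int(1-\phi_i)\,dF_i ,\tag{1.1}$$

where $F_i$ ranges over all distributions with mean $\mu_i$ and covariance matrix $\Sigma$.

A *linear procedure* is given by arbitrary affine functions $\ell_1,\dots,\ell_k$. It assigns $x$ to the category with the largest $\ell_i(x)$, ties going to the smallest index. Fisher's rule, which selects the nearest mean in Mahalanobis distance, is linear. So are the decision rules of multinomial logistic regression and of the linear multiclass support vector machine.

Write $r^*$ for the infimum of (1.1) over all procedures, $r^L$ for its infimum over linear procedures, and $r^F$ for the risk of Fisher's rule. We study

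$$\Gamma(p,k)=\sup\ r^L/r^*,\tag{1.2}$$

the supremum being over configurations of at most $k$ categories in $\mathbb R^p$.

For two categories, Chernoff [2] found the worst-case Bayes error on the line, and Isii and Taga [5] solved the multivariate problem. Nishi [9] computed $r^L$, showed that Fisher's rule attains it when the covariance matrix is common, and obtained $r^L\le2r^*$. Hence $\Gamma(p,2)\le2$. Lanckriet et al. [7] later developed the two-category linear problem as the minimax probability machine.

For more categories, Kitahara, Mizuno and Nakata [6] posed the problem of minimizing (1.1) over linear procedures and treated a pairwise relaxation. Daniely, Sabato and Shalev-Shwartz [3] compared linear procedures with other multiclass rules, without moment constraints. Neither work bounds $r^L/r^*$.

A common covariance matrix is a very favourable case for linear procedures, since for normal categories the Bayes procedure is then linear for every $k$. One might therefore expect Nishi's bound to persist with some larger constant. It does not.

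Throughout, $c$ and $C$ are positive absolute constants, which may change from line to line. Our main result is that, for $k\ge p\ge2$ and $h=\log k/\log p$,

$$c\,\frac{p^{1-16/h}}{\log^2p}\ \le\ \Gamma(p,k)\ \le\ C\min\Big\{p^{1-1/(22h)}\log^3k,\ \frac p{\log p}\Big\}.\tag{1.3}$$

So, as $p\to\infty$ with $k\ge p$, we have $\Gamma(p,k)=p^{1-o(1)}$ if and only if $\log k/\log p\to\infty$. In particular,

$$c\,\frac p{\log^2p}\le\Gamma(p,k)\le C\,\frac p{\log p}\qquad\text{when }k\ge p,\ \ \log k\ge\log^2p.\tag{1.4}$$

By comparison, the worst value of $r^F/r^*$ has order $p/\log p$ for every $k\ge p$.

The lower bound in (1.3) concerns all linear procedures, however their coefficients depend on the configuration. The first upper bound requires a new linear procedure, whose scores are the tangent planes at the means of a recursively built convex function.

Section 2 proves the upper bounds and Section 3 the lower bound. Section 4 shows, among other things, that the failure of linear procedures already occurs for additive noise with independent, identically distributed coordinates.

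## 2. Chebyshev-type inequalities

An affine change of variables allows us to take $\Sigma=\sigma^2I$. For a nonnegative definite matrix $A$, put $\|z\|_A=(z'Az)^{1/2}$. The first lemma is a consequence of Isii's duality theorem [4]; we include the proof.

**LEMMA 2.1.** *If $r(\phi)\le\varepsilon\le1/8$, there are nonnegative definite matrices $A_i$ with $\sigma^2\operatorname{tr}A_i\le\varepsilon$ such that, writing $\|\cdot\|_i$ for $\|\cdot\|_{A_i}$:*

(i) *$\|x-\mu_i\|_i+\|x-\mu_j\|_j\ge1/2$ for all $x$ and all $i\ne j$;*

(ii) *if $\phi$ is nonrandomized, it assigns $\mu_i+z$ to category $i$ whenever $\|z\|_i<1/2$.*

PROOF. Consider the supremum of $E\{1-\phi_i(\mu_i+Z)\}$ over finitely supported laws with $EZ=b$ and $EZZ'=M$. It is a bounded concave function of $(b,M)$, and $(0,\sigma^2I)$ is interior to its domain. Take a supporting affine function there and evaluate it at point masses. This gives

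$$1-\phi_i(\mu_i+z)\le\alpha+2w'z+z'A_iz\quad\text{for all }z,\qquad\alpha+\sigma^2\operatorname{tr}A_i\le\varepsilon .$$

The quadratic is nonnegative, so $A_i$ is nonnegative definite, $\alpha\ge0$, and $|w'z|\le\sqrt\alpha\,\|z\|_i$. Hence

$$1-\phi_i(x)\le\tfrac14+2\|x-\mu_i\|_i^2 .$$

This proves (ii). Since $\phi_i+\phi_j\le1$, it also gives $\|x-\mu_i\|_i^2+\|x-\mu_j\|_j^2\ge1/4$, and (i) follows. q.e.d.

Taking $x=\mu_j$ in (i) shows that $r^*>0$. The upper bounds below are trivial if $r^*\ge1/8$. Otherwise we use the lemma with $\varepsilon=\min(2r^*,1/8)$.

**THEOREM 2.1.** *Let $d=\min(p,k)$. Every configuration satisfies*

$$r^F\le C\,\frac d{\log(d+1)}\,r^*.$$

*For all large $d$, there is a configuration of at most $k$ categories in $\mathbb R^p$ with $r^F\ge1/8$ and $r^*\le r^L\le C(\log d)/d$.*

PROOF. Take $\sigma=1$. We begin with a standard packing argument. The sets $E_l=\{x:\|x-\mu_l\|_l<1/4\}$ are disjoint. The normal law $P_l=N(\mu_l,I/(64\varepsilon))$ satisfies $P_l(E_l)\ge3/4$ by Markov's inequality. By the Cauchy–Schwarz inequality,

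$$9/16\le P_i(E_l)\exp(64\varepsilon|\mu_l-\mu_i|^2).$$

Fix $i$, and let $\delta_1\le\delta_2\le\cdots$ be the distances from $\mu_i$ to the other means. Summing over $i$ and its $j$ nearest neighbours gives $9(j+1)/16\le\exp(64\varepsilon\delta_j^2)$. Hence $\delta_j^2\ge c\log(j+1)/\varepsilon$.

Fisher's rule misclassifies $\mu_i+Z$ only if, for some $j$, the component of $Z$ towards the $j$th neighbour is at least $\delta_j/2$. If $j>p$, this implies $|Z|\ge\delta_{p+1}/2$. The error probability is therefore at most

$$\sum_{j\le\min(p,k-1)}\frac4{\delta_j^2}+\frac{4p}{\delta_{p+1}^2}\le\frac{C\varepsilon d}{\log(d+1)},$$

where the second term on the left is present only if $k-1>p$.

For the example, let $n=\lfloor d/2\rfloor$ and $m=\lceil17\log n\rceil$. Choose unit vectors $y_1,\dots,y_n\in\mathbb R^m$ at mutual distances at least 1. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $\mu_i=(y_i,e_i)\in\mathbb R^m\times\mathbb R^n\subset\mathbb R^p$ and $\sigma^2=16/(n-1)$.

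Selecting the nearest $y_i$ from the first $m$ coordinates is a linear procedure with risk at most $4m\sigma^2$. On the other hand, for $j\ne i$ the point $\mu_i+(0,4e_j)$ has squared distance 16 from $\mu_i$ and at most 14 from $\mu_j$. If $r^F\le1/8$, Lemma 2.1(ii) would give $\operatorname{tr}A_i\ge(n-1)/64$, contradicting $\sigma^2\operatorname{tr}A_i\le1/8$. q.e.d.

We now construct a better linear procedure. For the rest of this section, rescale the observations so that

$$\Sigma=\varepsilon I,\qquad\operatorname{tr}A_i\le1 .$$

The next lemma finds a quadratic form of small trace that breaks any set of categories into small groups. Its counting argument is in the spirit of Yannakakis's protocol for cliques and independent sets [10]. Put $\kappa=36^2$.

**LEMMA 2.2.** *For every set $S$ of categories and every $N>1$, there is a matrix $V$ with $0\preceq V\preceq\kappa I$ and $\operatorname{tr}V\le4\kappa N^2$ such that each of the sets*

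$$S_l=\{i\in S:\|\mu_i-\mu_l\|_V\le3\},\qquad l\in S,\tag{2.1}$$

*has at most $\max(1,|S|/N)$ elements.*

PROOF. Taking $x=\mu_i+\mu_j-\mu_l$ in Lemma 2.1(i) gives

$$\|\mu_j-\mu_l\|_i+\|\mu_i-\mu_l\|_j\ge1/2\qquad(i\ne j).\tag{2.2}$$

We build a set $J\subset S$, starting from the empty set. Call an ordered pair $(i,l)$ *close* if $\|\mu_i-\mu_l\|_j<1/4$ for all $j\in J$.

Suppose that some $U\subset S$ has $u>\max(1,|S|/N)$ elements and that all its pairs are close. By (2.2), at least $u^2(u-1)/2$ triples $(i,l,j)\in U^3$ satisfy $\|\mu_i-\mu_l\|_j\ge1/4$. So adding a suitable $j\in U$ to $J$ destroys at least $u(u-1)/2\ge|S|^2/(4N^2)$ close pairs. After at most $4N^2$ steps, no such $U$ remains.

Put $G=\sum_{j\in J}A_j$ and $V=\kappa\{I-(I+G)^{-1}\}$. The bounds on $V$ are immediate. For $j\in J$, since $A_j\preceq I$,

$$V\succeq\kappa\{I-(I+A_j)^{-1}\}\succeq\kappa A_j/2 .$$

Any two members of $S_l$ are at $V$-distance at most 6, and $6\sqrt{2/\kappa}<1/4$. Thus all pairs in $S_l$ are close. q.e.d.

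For a smooth convex function $g$, write

$$B_g(x,y)=g(x)-g(y)-\nabla g(y)'(x-y).$$

Say that $g$ is *$\gamma$-separating for $S$* if $B_g(\mu_i,\mu_j)\ge\gamma$ for all distinct $i,j\in S$. Fix $L\ge1$ and put

$$\beta=4+\log(4k),\qquad D=12\beta L .$$

We join convex functions by nested logarithms of sums of exponentials, a form familiar from the nested logit model [8].

**LEMMA 2.3.** *Let $V$ be nonnegative definite, define $S_l$ by (2.1), and suppose that*

$$|\mu_i-\mu_l|\le D\max(1,\|\mu_i-\mu_l\|_V)\qquad(i,l\in S).$$

*For each $l\in S$, let $g_l$ be smooth, convex and $\gamma$-separating for $S_l$, where $\gamma\le1$. Suppose that $|\nabla g_l|\le1/D$ and $g_l(\mu_l)=0$. For a point $o$, put $\xi_l=2\beta V(\mu_l-o)$ and*

$$g(x)=\log\sum_{l\in S}e^{\psi_l(x)},\qquad\psi_l(x)=\xi_l'(x-o)-\beta\|\mu_l-o\|_V^2+g_l(x).$$

*Let $E_x$ denote expectation over $l$ with the weights $P_x(l)=e^{\psi_l(x)-g(x)}$. Then $g$ is convex, $B_g$ and $P_x$ do not depend on $o$, and:*

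(i) *if $i\in S$ and $t=\|\mu_i-\mu_l\|_V>1$, then $P_{\mu_i}(l)\le e^{-3t^2}/(4k)$;*

(ii) *$g$ is $(\gamma/2)$-separating for $S$;*

(iii) *for all $x$ and all $|z|\le L$,*

$$B_g(x+z,x)\le10\,E_x\Big[e^{|\xi_l'z|}\big\{(\xi_l'z)^2+(\nabla g_l(x)'z)^2+B_{g_l}(x+z,x)\big\}\Big].$$

PROOF. Each $\psi_l$ is convex, hence so is $g$. Since

$$\psi_l(x)=\beta\|x-o\|_V^2-\beta\|x-\mu_l\|_V^2+g_l(x),$$

changing $o$ adds the same affine function to all the $\psi_l$. This changes neither $B_g$ nor $P_x$.

(i) Compare the term $l$ with the term $i$. As $g_l(\mu_i)\le t$ and $g_i(\mu_i)=0$, we get $P_{\mu_i}(l)\le e^{-\beta t^2+t}\le e^{-(\beta-1)t^2}$, which suffices.

(ii) Direct calculation gives

$$B_g(x,y)=\mathrm{KL}(P_y\,\|\,P_x)+E_yB_{g_l}(x,y),$$

where KL is the Kullback–Leibler divergence. By (i), $P_{\mu_j}$ gives mass at least $3/4$ to the indices $l$ with $\|\mu_j-\mu_l\|_V\le1$.

If $\|\mu_i-\mu_j\|_V>2$, then $P_{\mu_i}$ and $P_{\mu_j}$ are at total variation distance at least $1/2$. The first term is then at least $1/2$, by Pinsker's inequality. Otherwise both $i$ and $j$ belong to $S_l$ for all those indices $l$, and the second term is at least $3\gamma/4$.

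(iii) Put $B_l=B_{g_l}(x+z,x)$ and

$$X_l=\psi_l(x+z)-\psi_l(x)=\xi_l'z+\nabla g_l(x)'z+B_l .$$

Since $L\le D$, we have $0\le B_l\le2$ and $|X_l|\le|\xi_l'z|+1$. Now $\log Ee^X\le EX+\frac12EX^2e^{|X|}$, so

$$B_g(x+z,x)\le E_xB_l+\tfrac12E_xX_l^2e^{|X_l|}.$$

Finally use $X_l^2\le3\{(\xi_l'z)^2+(\nabla g_l(x)'z)^2+2B_l\}$. q.e.d.

Fix $N>1$, and put $\theta=1/(3\kappa\beta D^2)$ and $\Lambda=66\kappa^2\beta^2D^2N^2$.

**LEMMA 2.4.** *Let $T\ge0$ be an integer. Suppose that $|S|\le N^T$ and that the means of $S$ have Euclidean diameter at most $D$. Then there is a smooth convex function $g$, with $|\nabla g|\le1/D$, which is $(\theta/2)^T$-separating for $S$ and has the following property. For every $x$ there is a nonnegative definite $M(x)$ with*

$$\operatorname{tr}M(x)\le\Lambda,\qquad B_g(x+z,x)\le z'M(x)z\quad(|z|\le L).\tag{2.3}$$

PROOF. For $T=0$ take $g=0$. For $T\ge1$, take $V$ from Lemma 2.2. Each $S_l$ has at most $N^{T-1}$ elements, so induction supplies functions $g_l$ and matrices $M_l(x)$. Add constants so that $g_l(\mu_l)=0$.

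Let $\tilde g$ be the function of Lemma 2.3, with $o$ one of the means of $S$, and put $g=\theta\tilde g$. Then $g$ is $(\theta/2)^T$-separating. Also $|\nabla\tilde g|\le2\kappa\beta D+1/D$, so $|\nabla g|\le1/D$.

Put $W=4\beta^2D^2|Vz|^2$, so that $(\xi_l'z)^2\le W$ for all $l$. We claim that, for $|z|\le L$,

$$B_g(x+z,x)\le2W+E_x(\nabla g_l(x)'z)^2+\tfrac12E_x\,z'M_l(x)z .$$

If $W\le1$, this follows from Lemma 2.3(iii), because $10e\theta\le1/2$. If $W>1$, it follows from $B_g(x+z,x)\le2L/D\le2$.

The right side is a quadratic form in $z$. Since $\operatorname{tr}V^2\le4\kappa^2N^2$, its trace is at most $32\kappa^2\beta^2D^2N^2+1+\Lambda/2\le\Lambda$. q.e.d.

**THEOREM 2.2.** *Let $k\ge p\ge2$ and $h=\log k/\log p$. Every configuration of at most $k$ categories in $\mathbb R^p$ satisfies*

$$r^L\le C\,p^{1-1/(22h)}(\log k)^3\,r^*.$$

PROOF. Put $N=p^{1/8}$ and $T=\lceil8h\rceil$, so that $N^T\ge k$. Let $S$ be the set of all categories and take $V=36I/D^2$. Each $S_l$ then has diameter at most $D$, so Lemma 2.4 supplies a function $g_l$ for it, which we normalize by $g_l(\mu_l)=0$. Let $f$ be the function obtained from these in Lemma 2.3. It is $\gamma$-separating for $S$, with $\gamma=\frac12(\theta/2)^T$.

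Fix $i$, and apply Lemma 2.3(iii) with $x=o=\mu_i$. Writing $t_l=\|\mu_i-\mu_l\|_V$, we have $|\xi_l|=t_l/L$. Hence, for $|z|\le L$,

$$B_f(\mu_i+z,\mu_i)\le z'Mz,$$

where

$$M=10E_{\mu_i}\big[e^{t_l}\{\xi_l\xi_l'+\nabla g_l(\mu_i)\nabla g_l(\mu_i)'+M_l(\mu_i)\}\big].$$

Lemma 2.3(i) gives $E_{\mu_i}e^{t_l}(1+t_l^2)\le C$. Therefore $\operatorname{tr}M\le C\Lambda$.

Now take $\ell_j$ to be the tangent plane of $f$ at $\mu_j$. The resulting regions form a Bregman Voronoi diagram [1]. For $j\ne i$, the affine function $\ell_j-\ell_i$ is at most $-\gamma$ at $\mu_i$. At $\mu_i+z$ it is at most $B_f(\mu_i+z,\mu_i)$, because $\ell_j\le f$. So the midpoint $\mu_i+z/2$ is assigned to $i$ whenever $|z|\le L$ and $z'Mz<\gamma$.

Apply Markov's inequality to these two conditions, with $z$ equal to twice the noise. The risk is at most

$$4\varepsilon\Big(\frac p{L^2}+\frac{C\Lambda}\gamma\Big)\le4\varepsilon\Big\{\frac p{L^2}+N^2(C_0\beta^3L^2)^{T+2}\Big\},$$

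where $C_0$ is an absolute constant.

Choose $L$ so that $C_0\beta^3L^2=p^{1/(22h)}$. Since $T+2\le11h$, the second term in braces is at most $p^{3/4}$. The first is $C_0\beta^3p^{1-1/(22h)}$. This proves the theorem if $L\ge1$. If this choice gives $L<1$, then $p\le C_0\beta^3p^{1-1/(22h)}$, and the assertion follows from Theorem 2.1. q.e.d.

## 3. A configuration on which every linear procedure fails

The scores of a linear procedure define the convex function $f=\max_i\ell_i$. Convexity prevents a bend of $f$ from disappearing when we move in a direction in which $f$ is nearly affine. We arrange the means in a tree so that a bend can be followed downwards. At each level it is located more precisely, until it passes too close to a mean.

Let $\ell^x$ be the score of the category to which $x$ is assigned, and put

$$\omega(x,z)=\max\{(f-\ell^x)(x+z),\ (f-\ell^x)(x-z)\}.$$

As a function of $z$, this is nonnegative, even and convex, and it vanishes at 0. Moreover,

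$$\omega(x,z)\le f(x+z)+f(x-z)-2f(x)\le2\omega(x,z).\tag{3.1}$$

**LEMMA 3.1.** *Let $Q=2q+1\ge3$ be odd. Suppose that $s=\omega(x,u)>0$, and put $\bar u=2u/Q$. There is an integer $a$, $|a|\le q$, with the following property. If $\omega(x,4Q^3y)\le s$ and $\bar x=x+a\bar u+y$, then*

$$\omega(\bar x,\bar u)\ge\frac s{2Q^2},\qquad\text{and}\qquad\omega\Big(\bar x,\frac z{8Q^3}\Big)\le\frac s{2Q^2}\quad\text{whenever }\omega(x,z)=0 .$$

PROOF. Put $g(v)=(f-\ell^x)(x+v)/s$. This is convex and nonnegative, and $g(0)=0$. Replacing $u$ by $-u$ if necessary, assume that $g(u)=1$. The convex set $K=\{g\le1\}$ contains $\pm u$. Write

$$\Delta(v,w)=g(v+w)+g(v-w)-2g(v).$$

Set $G_j=g(j\bar u)$ for $-1\le j\le q$, and set $G_{q+1}=1$. Then

$$\sum_{j=0}^q(q+1-j)(G_{j+1}+G_{j-1}-2G_j)=1+(q+1)G_{-1}\ge1 .$$

The weights sum to at most $Q^2/2$. Choose $a\in\{0,\dots,q\}$ with

$$G_{a+1}+G_{a-1}-2G_a\ge2/Q^2 .$$

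Now let $\pm4Q^3y\in K$. For $-1\le j\le q$ we have $2|j|/Q\le1-1/Q$, so the segment with endpoints $j\bar u\pm4Q^2y$ lies in $K$. On it $0\le g\le1$, and convexity gives

$$|g(j\bar u+y)-G_j|\le1/(4Q^2).$$

For $j=q+1$, use

$$u=\frac Q{Q+1}\{(q+1)\bar u+y\}+\frac1{Q+1}(-Qy).$$

As $g(u)=1$ and $g(-Qy)\le1$, this gives $g((q+1)\bar u+y)\ge G_{q+1}$. Therefore, with $v=a\bar u+y$,

$$\Delta(v,\bar u)\ge2/Q^2-4/(4Q^2)=1/Q^2 .$$

The first assertion follows from (3.1).

If $\omega(x,z)=0$, then $\pm z\in K$. Hence $v\pm z/(2Q)\in K$, because

$$\frac{2a}Q+\frac1{4Q^3}+\frac1{2Q}\le1 .$$

So $\Delta(v,z/(2Q))\le2$. Since $\Delta(v,\cdot)$ is convex and vanishes at 0, we get $\Delta(v,z/(8Q^3))\le1/(2Q^2)$. Apply (3.1) again. q.e.d.

We now define the configuration. Let $p$ be large, and let $H$ be an integer with $1\le H\le\log p$. Let $m$ be the power of 2 with $64\log p\le m<128\log p$, and put $n=\lfloor p/m\rfloor$. Let $Q=2q+1$ be the smallest odd integer not less than $2p^{1/H}$, so that $Q\le4p^{1/H}$. Put

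$$\rho=32Q^6,\qquad\tau_t=4Q^3\sqrt m\,(2/Q)^t,\qquad\sigma^2=\frac{2\rho^2}{nm}.$$

Since $(Q/2)^H\ge p$, we have $\tau_H\le\sigma$.

*Codewords.* A *label* is a triple of integers $(a,b,i)$ with $|a|\le q$, $1\le b\le n$ and $1\le i\le m$. There are vectors $y_{a,b,i}\in\{\pm m^{-1/2}\}^m$ with two properties:

- for each $(a,b)$, the $m$ vectors $y_{a,b,i}$ form an orthonormal basis;
- vectors with different labels differ in at least $m/4$ coordinates.

To obtain them, choose an independent random sign vector for each $(a,b)$. Multiply it coordinatewise by the rows of a Hadamard matrix, and divide by $\sqrt m$. Two vectors with the same $(a,b)$ differ in $m/2$ coordinates. Any other pair violates the second property with probability at most $e^{-m/8}\le p^{-8}$, and there are at most $16p^4$ pairs.

*Means.* Divide the first $nm$ coordinates of $\mathbb R^p$ into $n$ blocks of length $m$. Let $y^{[b]}$ denote $y$ placed in block $b$. Let $e_1,\dots,e_p$ be the coordinate vectors, the first $m$ of which span block 1.

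The categories are the nodes of a rooted tree of depth $H$. Each node $v$ has a block $b(v)$ and a mean $\mu_v$. The root has block 1 and mean 0. A block is *free at $v$* if it is not the block of $v$ or of an ancestor of $v$. At least $n/2$ blocks are free at every node.

A node $v$ of depth $t<H$ has one child $w$ for each label $(a,b,i)$ with $b$ free at $v$. This child has

$$b(w)=b,\qquad\mu_w=\mu_v+a\tau_{t+1}e_{j(w)}+y_{a,b,i}^{[b(v)]}.\tag{3.2}$$

Here $j(w)=i$ if $v$ is the root, and $j(w)=j(v)$ otherwise. The number of categories is at most $2(Qp)^H\le p^{H+3}$.

**LEMMA 3.2.** *With these means and any common covariance matrix $s^2I$,*

$$r^*\le16(H+1)ms^2 .$$

PROOF. Let $v\ne w$, and let $v_0$ be their last common ancestor, which may be one of them. We claim that the components of $\mu_v$ and $\mu_w$ in block $b(v_0)$ are at distance at least $1/2$.

If $v_0$ is not the root, these components are two different codewords, or a codeword and 0. Their distance is at least 1. If $v_0$ is the root, the same is true except that each codeword may be altered in one coordinate. Their distance is then at least $\sqrt{1-8/m}$. This proves the claim.

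Let $\Pi_v$ be the projection onto the blocks of $v$ and its ancestors. By the claim, the sets $\{x:|\Pi_v(x-\mu_v)|<1/4\}$ are disjoint. Assign each such set to its category, and all remaining points to the root. As $\Pi_v$ has rank at most $(H+1)m$, Markov's inequality gives the result. q.e.d.

For a given linear procedure, let $K_v$ be the set of $z$ such that both $\mu_v+z$ and $\mu_v-z$ are assigned to $v$. Decision regions are convex, so $K_v$ is convex and symmetric. If $z\in K_v$, then $\mu_v$ is assigned to $v$ and $\omega(\mu_v,z)=0$.

**LEMMA 3.3.** *No linear procedure satisfies both of the following conditions at every node $v$.*

(A) *There is a block $b_0$, free at $v$, such that for every $(a,b)$ some $i$ satisfies $\rho\,y_{a,b,i}^{[b_0]}\in K_v$.*

(B) *$\tau_He_j\in K_v$ for $j=1,\dots,m$.*

PROOF. Suppose that both conditions hold. By (B), every mean is assigned to its own category. Choose $j\le m$ maximizing $\omega(0,\tau_0e_j)$, and put $u_t=\tau_te_j$. Thus $u_{t+1}=2u_t/Q$.

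We first show that $\omega(0,u_0)>0$. Otherwise $f$ equals the root's score on the polytope $P=\operatorname{conv}\{\pm\tau_0e_1,\dots,\pm\tau_0e_m\}$. Take a child $w$ of the root with $a=0$. Its mean lies in the relative interior of $P$. Its score is at most the root's score on $P$, with equality at $\mu_w$, so the two scores agree on all of $P$. The tie rule then cannot assign both 0 and $\mu_w$ correctly, a contradiction.

Call a node $v$ of depth $t$ *active* if $\omega(\mu_v,u_t)>0$ and, for every $(a,b)$, some $i$ satisfies

$$\omega\big(\mu_v,\ 4Q^3y_{a,b,i}^{[b(v)]}\big)\le\omega(\mu_v,u_t).\tag{3.3}$$

Nodes other than the root are also required to have $j(v)=j$.

For every codeword $y$, the vector $4Q^3y^{[1]}$ has $\ell_1$-norm $\tau_0$ and so lies in $P$. Hence the root is active, and there (3.3) holds for every label.

Let $v$ be active, of depth $t<H$. Make the following choices in order:

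1. Take $a$ from Lemma 3.1, applied with $x=\mu_v$ and $u=u_t$.
2. Take a block $b_0$ from (A) at $v$.
3. Take $i$ satisfying (3.3) for the pair $(a,b_0)$. If $v$ is the root, take $i=j$.

Let $w$ be the child with label $(a,b_0,i)$. By (3.2), $\mu_w$ is the point $\bar x$ of Lemma 3.1. Therefore $\omega(\mu_w,u_{t+1})>0$, and

$$\omega(\mu_w,z/(8Q^3))\le\omega(\mu_w,u_{t+1})\qquad\text{for all }z\in K_v .$$

Apply this to the vectors supplied by (A) at $v$. Since $b(w)=b_0$ and $\rho/(8Q^3)=4Q^3$, it shows that $w$ is active.

Consequently some node $v$ of depth $H$ is active. But (B) gives $\omega(\mu_v,u_H)=0$, a contradiction. q.e.d.

**THEOREM 3.1.** *For all sufficiently large $p$ and every integer $H$ with $1\le H\le\log p$, there is a configuration of at most $p^{H+3}$ categories in $\mathbb R^p$ with*

$$r^L\ge\frac18,\qquad r^*\le C\,\frac{H\log p}{p^{1-12/H}}.$$

PROOF. Take the means (3.2) and $\Sigma=\sigma^2I$. Lemma 3.2 gives $r^*\le32(H+1)\rho^2/n$, which implies the stated bound.

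Suppose that a linear procedure has risk at most $1/8$, and take the matrices $A_v$ of Lemma 2.1. Thus $\sigma^2\operatorname{tr}A_v\le1/8$, and $K_v$ contains every $z$ with $\|z\|_v^2<1/4$. Condition (B) follows from $\tau_H\le\sigma$.

On some block $b_0$ free at $v$, the trace of $A_v$ is at most $2\operatorname{tr}A_v/n$. For each $(a,b)$, the vectors $y_{a,b,i}^{[b_0]}$ form an orthonormal basis of that block. One of them therefore satisfies

$$\|\rho\,y_{a,b,i}^{[b_0]}\|_v^2\le\frac{2\rho^2\operatorname{tr}A_v}{nm}=\sigma^2\operatorname{tr}A_v\le\frac18 .$$

So (A) holds as well, contrary to Lemma 3.3. q.e.d.

We can now complete the proof of (1.3). The upper bounds are Theorems 2.1 and 2.2. Since $\Gamma\ge1$, the lower bound is trivial if $h\le16$ or $p$ is bounded. Otherwise apply Theorem 3.1 with

$$H=\min(\lfloor h\rfloor-3,\ \lfloor\log p\rfloor).$$

If $H=\lfloor h\rfloor-3$, then $12/H\le16/h$. If $H=\lfloor\log p\rfloor$, then $p^{12/H}\le C$. In both cases $H\le\log p$, and (1.3) follows.

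## 4. Miscellanea

In Theorem 3.1 the unfavourable distribution may depend on the procedure. At the cost of two more logarithms, it can be fixed in advance and given a very simple form.

**THEOREM 4.1.** *For all large $p$ there are means $\mu_v\in\mathbb R^p$ and a random vector $Z$, with independent, identically distributed, symmetric coordinates, such that the following hold.*

(i) *When category $v$ has the law of $\mu_v+Z$, every linear procedure misclassifies some category with probability at least $1/11$.*

(ii) *For these means and the covariance matrix of $Z$, we have $r^*\le C(\log p)^4/p$.*

PROOF. Use the means (3.2) with $H=\lfloor\log p\rfloor$. Let $|Z_j|=\rho\sqrt m$ with probability $1/n$, and $|Z_j|=\tau_H$ otherwise, with independent fair signs. The variance is at most $m^2\sigma^2$, so Lemma 3.2 gives (ii).

Suppose that a linear procedure has all error probabilities below $1/11$. Fix $v$, and consider the event $G$ that $Z_je_j\notin K_v$ for some $j\le p$. This event, and the first such $j$, depend only on the absolute values of the coordinates.

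On $G$, form four vectors from $Z$ by reversing the sign of coordinate $j$, the signs of all other coordinates, both, or neither. Each operation preserves the law of $Z$ on $G$. At least one of the four vectors causes an error, since their convex hull contains $\pm Z_je_j$. Hence $P(G)<4/11$.

If (B) failed at $v$, we would have $P(G)\ge1-1/n$. If every free block contained a coordinate $j$ with $\rho\sqrt m\,e_j\notin K_v$, we would have

$$P(G)\ge1-(1-1/n)^{n/2}\ge1-e^{-1/2}>4/11 .$$

So (B) holds, and on some free block $K_v$ contains the $\ell_1$-ball of radius $\rho\sqrt m$. That ball contains $\rho$ times every codeword, which gives (A). This contradicts Lemma 3.3. q.e.d.

**COROLLARY 4.1.** *For all $k\ge2$,*

$$c\,\frac{k^{1/64}}{\log^2k}\le\sup_p\Gamma(p,k)\le C\,k^{21/22}\log^3k .$$

PROOF. For the lower bound, use (1.3) with $p=\lfloor k^{1/32}\rfloor$ when $k$ is large.

For $2\le p\le k$, the upper bound follows from Theorem 2.2, because $p^{1-\log p/(22\log k)}$ increases with $p$ in this range. For $p=1$ use Theorem 2.1.

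If $p>k$, take $\Sigma=I$ and project onto a $k$-dimensional affine subspace containing the means. A linear procedure on the subspace extends to $\mathbb R^p$ with no greater risk. Conversely, any procedure on $\mathbb R^p$ can be simulated on the subspace by adding independent normal coordinates. Hence $\Gamma(p,k)\le\Gamma(k,k)$. q.e.d.

*Remarks.* (i) There are configurations with $r^L\to1$ and $r^*\to0$ as $p\to\infty$. Take $H=\lfloor\log p\rfloor$ in Theorem 3.1. For each linear procedure, some category has a noise law with error probability at least $1/9$. Conditioned on an error, this noise has mean $b$ and second moment matrix $M$ with $bb'\preceq M\preceq9\sigma^2I$.

Give this conditional law weight $1-\eta$. Since

$$(1-\eta)M+(1-\eta)^2bb'/\eta\preceq(9\sigma^2/\eta)I,$$

the remaining mass can be placed so that the mean is 0 and the covariance matrix is $(9\sigma^2/\eta)I$. For this covariance matrix $r^L\ge1-\eta$, while Lemma 3.2 gives $r^*\le C\log^2p/(\eta p)$. Take $\eta=p^{-1/2}$.

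(ii) The loss is due to linearity of the scores. By Lemma 2.1(i), the quadratic rule that minimizes $\|x-\mu_i\|_i$ errs on category $i$ only if $\|x-\mu_i\|_i\ge1/4$. Its risk is therefore at most $16\varepsilon$, in every dimension. With a common covariance matrix, quadratic terms are superfluous under normality. Without normality they can reduce the minimax risk by a factor of nearly $p$.

(iii) The constants $16$ and $1/22$ in the exponents of (1.3) have not been optimized and do not match. A factor $\log p$ remains between the two sides of (1.4). All the results concern the largest error probability (1.1). They do not determine the corresponding ratio for the expected error under prior probabilities, or for random mixtures of linear procedures.
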